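# Periodic Equilibrium Forces and Global Rigidity in Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n\ge d+2$ single integrators in $\mathbb R^d$ whose edges carry a self-stress of a generic target formation, and we let this self-stress vary in time. It is known that a constant self-stress can steer all configurations to affine images of the target only if the framework is universally rigid. We prove that a time-varying one can do so if and only if the framework is universally rigid, or the graph is globally rigid and has at least $dn-\binom{d+1}{2}+2$ edges. In the second case the stress matrices generate the full Lie algebra of linear maps of the non-affine modes. Any self-stress with positive sum can then be prescribed as the mean of a periodic stabilizing stress, and we determine the optimal decay rate. Adding weak springs gives decoupled edge controllers, sharing only a clock, that reach a configuration congruent to the target from almost every initial condition while sustaining these forces.

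## I. Introduction

A redundantly braced formation can carry edge forces that cancel at every agent. These self-stresses cause no motion at the target, but they do act on a deformed formation, so they can serve as a controller. Nabet and Leonard [1] used this idea for shape control, and it is the basis of affine formation control [2], [3].

The reach of this approach has been set by a theorem of Lin, Wang, Chen, Fu and Han [2]. For a generic target, constant symmetric weights can stabilize its affine images if and only if the framework is universally rigid. Recent designs still start from this condition [4]. It is restrictive, since it depends on the geometry and fails for some arbitrarily highly connected frameworks. Nonsymmetric weights avoid it [2], but they are no longer equal and opposite edge forces.

Yue and Zelazo [5] recently proposed prescribing a whole subspace of balanced forces as the output target of an edge controller. They prove local convergence in the plane, with controllers that generally couple distinct edges. In their design the forces settle at a point of the subspace. However, the agents at the target would be equally undisturbed if the forces kept moving inside it. This paper determines what that freedom can achieve.

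Our results concern single integrators and, except for Proposition 1, generic targets.

- First, we characterize the frameworks that a time-varying self-stress can stabilize (Theorem 2). Universal rigidity can be replaced by a condition on the graph alone. In the plane, 3-connectivity, redundant rigidity and $m\ge 2n-1$ edges suffice.
- Second, we show that for $n\ge d+3$ this graph condition holds exactly when the stress matrices generate a full general linear Lie algebra (Theorem 1). Under it, the period map can be assigned subject only to Liouville's formula (Theorem 3).
- Third, we combine a periodic stabilizing stress with weak springs to reach the Euclidean shape, up to reflection, from almost every initial condition (Theorem 4).

Several ingredients are classical. Trace conditions are familiar from vibrational control [6] and stabilization by rotation [7], and the passage from Lie algebras to transition matrices follows [8], [9]. Chen, Belabbas and Başar [10] proved controllability of formations with freely varying edge weights, which need not balance at the target. The new difficulty is that the space of self-stresses may have dimension two, however large the network is. We handle it by computing a Galois group, using a vertex-by-vertex construction adapted from [11], [12]. Almost-global shape control is known by other means for triangulated graphs [13] and, in the plane, with communication between neighbors [14]. Those designs do not sustain equilibrium forces.

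Section II recalls the facts we use, and Section III states the problem. Section IV contains the results and their proofs. Sections V and VI give an example and concluding remarks.

*Notations.* We write $\mathbf 1$ for the all-ones vector and $\mathrm P_{\mathcal U}$ for the orthogonal projector onto a subspace $\mathcal U$. Matrices carry the Frobenius inner product. A simple graph $\mathcal G$ has $n$ vertices, $m$ edges and an incidence matrix $E$ with columns $E_k$. For edge weights $w$, set $L(w):=E\operatorname{diag}(w)E^\top$.

## II. Preliminaries

### A. Graph Rigidity and Self-Stresses

A configuration is a matrix $P\in\mathbb R^{n\times d}$ whose rows are the agent positions. Its edge vectors are $z_k=P^\top E_k$. Throughout, $n\ge d+2$ and the target $P^\star$ affinely spans $\mathbb R^d$. Define

$$\mathcal K:=\operatorname{range}[\mathbf 1\ \ P^\star],\qquad \mathcal W:=\mathcal K^\perp,\qquad r:=\dim\mathcal W=n-d-1 .$$

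The space of *self-stresses* is $\mathcal S:=\{\omega\in\mathbb R^m:L(\omega)P^\star=0\}$, and $s:=\dim\mathcal S$. A *stress matrix* $L(\omega)$, $\omega\in\mathcal S$, vanishes on $\mathcal K$ and maps $\mathcal W$ to itself. We often identify it with its restriction to $\mathcal W$.

The framework $(\mathcal G,P^\star)$ is *globally rigid* if its edge lengths determine it up to congruence in $\mathbb R^d$. It is *universally rigid* if they do so in every dimension. The target is *generic* if its coordinates are algebraically independent over $\mathbb Q$. For generic targets the following facts hold.

- **(R1)** Global rigidity depends only on $\mathcal G$. If it holds, some stress matrix has rank $r$. If it fails, all stress matrices annihilate a common nonzero vector of $\mathcal W$ [15], [16].
- **(R2)** If $\mathcal G$ is globally rigid, it is $(d+1)$-connected and the framework is infinitesimally rigid, so $s=m-dn+\binom{d+1}{2}$ [17].
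- **(R3)** The framework is universally rigid if and only if some stress matrix is positive definite on $\mathcal W$ [18].

### B. Two Algebraic Tools

- **(A1)** Let a linear space of real matrices generate the Lie algebra $\mathfrak g$. The finite products of exponentials of its elements form the connected Lie group with algebra $\mathfrak g$ [8].
- **(A2)** Let $\chi\in\Bbbk[\theta_1,\dots,\theta_j][\lambda]$ be monic in $\lambda$. Suppose that substituting elements of the field $\Bbbk$ for some of the $\theta_i$ gives a polynomial $\bar\chi$ with distinct roots. Then $\chi$ has distinct roots, and its Galois group contains that of $\bar\chi$ as a permutation group [19, §8.10].

## III. Problem Reformulation via Moving Equilibrium Forces

### A. Feedback Interconnection and Targets

We use the interconnection of [5]. Edge $k$ receives $z_k$ and returns a force $y_k$, which acts on its two endpoints with opposite signs. Taking $y_k=\omega_k(t)z_k$ with $\omega(t)\in\mathcal S$ gives

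$$\dot P=-L(\omega(t))P. \tag{1}$$

The edges need a common clock but exchange no measurements. At all times the forces balance on the set of affine images of the target,

$$\mathcal M_{\rm aff}:=\{P:\mathrm P_{\mathcal W}P=0\}.$$

The component $\mathrm P_{\mathcal K}P$ is conserved. Let $\Phi(t)$ be the transition matrix of (1) on $\mathcal W$, with $\Phi(0)=I$. Every solution converges to $\mathcal M_{\rm aff}$ if and only if $\Phi(t)\to0$. The limit is then the least-squares affine fit $\mathrm P_{\mathcal K}P(0)$.

### B. Problem Formulation

Call a locally integrable $\omega:[0,\infty)\to\mathcal S$ *stabilizing* if $\Phi(t)\to0$. For periodic $\omega$, this convergence is exponential.

**Problem 1.** Determine

1. which frameworks admit a stabilizing self-stress;
2. which mean stresses and decay rates can be prescribed; and
3. whether decoupled edge controllers can sustain such a stress and also reach the Euclidean shape of $P^\star$.

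The answers depend on the following condition.

**Assumption 1.** The target is generic, $\mathcal G$ is globally rigid in $\mathbb R^d$, and $m\ge dn-\binom{d+1}{2}+2$.

By (R2), the edge count says that $s\ge2$. This also forces $r\ge2$.

## IV. Constructive Controller Synthesis and Global Convergence

### A. Stabilizing Subspaces of Forces

We will repeatedly use one construction. Given $\omega^1,\dots,\omega^j\in\mathcal S$ and $T>0$, choose smooth bumps $b_i$ of unit integral with consecutive disjoint supports in $(0,T)$. The $T$-periodic extension of $\omega(t)=\sum_i b_i(t)\omega^i$ satisfies

$$\Phi(T)=e^{-L(\omega^j)}\cdots e^{-L(\omega^1)},\qquad \int_0^T\omega\,dt=\sum_i\omega^i . \tag{2}$$

The first result needs no genericity.

**Proposition 1 (Trace criterion).** *Let $\mathcal Z\subseteq\mathcal S$ be a subspace. Call $\mathcal U\subseteq\mathcal W$ invariant if it is preserved by $L(\omega)$ for every $\omega\in\mathcal Z$. A stabilizing stress with values in $\mathcal Z$ exists if and only if some $\hat\omega\in\mathcal Z$ satisfies*

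$$\operatorname{tr}\big(L(\hat\omega)|_{\mathcal U}\big)>0\quad\text{for every invariant subspace }\mathcal U\ne\{0\}.$$

*In that case it can be chosen smooth and periodic.*

*Proof.* Given a stabilizing stress, choose $T$ with $\|\Phi(T)\|<1$ and set $\hat\omega=\int_0^T\omega\,dt$. Liouville's formula gives $\exp(-\operatorname{tr}L(\hat\omega)|_{\mathcal U})=\det\Phi(T)|_{\mathcal U}<1$.

Conversely, let $\mathfrak g$ be the Lie algebra generated by $L(\mathcal Z)$ on $\mathcal W$. It is closed under transposition. Let $Z$ be the component of $L(\hat\omega)$ orthogonal to $[\mathfrak g,\mathfrak g]$. Then $Z\in\mathfrak g$ is symmetric. For $X,Y\in\mathfrak g$ we have $\langle[X,Z],Y\rangle=\langle Z,[X^\top,Y]\rangle=0$, so $Z$ is central.

Each eigenspace $\mathcal U$ of $Z$ is therefore invariant, and elements of $[\mathfrak g,\mathfrak g]$ have zero trace on it. Thus $\operatorname{tr}Z|_{\mathcal U}=\operatorname{tr}L(\hat\omega)|_{\mathcal U}>0$, and $Z\succ0$. By (A1) and (2), the contraction $e^{-Z}$ is the period map of a smooth periodic stress in $\mathcal Z$. ∎

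### B. The Lie Algebra Generated by the Self-Stresses

We next show that Assumption 1 leaves no proper invariant subspace when $\mathcal Z=\mathcal S$. The proof uses two lemmas.

**Lemma 1 (Spectrum of a weighted Laplacian).** *Let $L(w)$ be the Laplacian of a connected graph on $r+1$ vertices with indeterminate weights $w$. The roots of $\chi_0(\lambda)=\lambda^{-1}\det(\lambda I-L(w))$ are distinct, nonzero, and have nonzero sum. Its Galois group over $\mathbb C(w)$ is $S_r$.*

*Proof.* The sum of the roots is $2\sum_k w_k$, and their product is nonzero by the matrix-tree theorem. By (A2), it suffices to prove the rest for a tree. We use induction on $r$, the case $r=1$ being trivial.

The polynomial $\chi_0$ is homogeneous in $(\lambda,w)$ and has degree one in each weight. Suppose it splits into two monic factors of positive degree, which by Gauss's lemma lie in $\mathbb C[w][\lambda]$. Each weight occurs in exactly one factor. Each factor contains some weight, because it is homogeneous and $\chi_0(0)\neq0$. Hence two adjacent edges $k,l$ belong to different factors.

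Set $\lambda=1$ and all other weights to zero. Then $1-2w_k-2w_l+3w_kw_l$ is a function of $w_k$ times a function of $w_l$, which is false. So $\chi_0$ is irreducible and its group is transitive.

Now set the weight of a leaf edge to zero. This turns $\chi_0$ into $\lambda$ times the polynomial of the smaller tree. By induction and (A2), the group contains a copy of $S_{r-1}$ fixing one root. Together with transitivity, this gives $S_r$. ∎

**Lemma 2 (Noncommutation).** *Let $P^\star$ be generic. Let $\Omega,\Omega'$ be stress matrices such that $\operatorname{rank}\Omega=r$ and $\Omega'\notin\mathbb R\Omega$. Then some $h\in\mathcal K$ with no zero entry satisfies $\Omega H^2\Omega'\ne\Omega'H^2\Omega$, where $H=\operatorname{diag}(h)$.*

*Proof.* Otherwise, by continuity, equality holds for all $h\in\mathcal K$. Let $D$ be the diagonal matrix formed from the first column of $P^\star$, and let $J_i:=\mathrm P_{\mathcal W}D^i|_{\mathcal W}$. Take $H=I+\theta D$ and compare powers of $\theta$. On $\mathcal W$ this gives

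$$\Omega J_i\Omega'=\Omega'J_i\Omega,\qquad i=0,1,2.$$

The case $i=0$ says that $\Omega$ and $\Omega'$ commute. The other cases then say that $\Omega^{-1}\Omega'$ commutes with $J_1$ and $J_2$. We obtain a contradiction by showing that only scalars commute with both.

This is a maximal-rank condition on a linear system whose coefficients are rational functions of $P^\star$ over $\mathbb Q$. It therefore suffices to check one affinely spanning configuration. Place $r+2$ agents at distinct points of the first coordinate axis, and the others at the unit vectors $e_2,\dots,e_d$.

Let $q_0,\dots,q_{r+1}$ be the orthonormal polynomials on these $r+2$ points, extended by zero to the other agents. Then $\mathcal W=\operatorname{span}(q_2,\dots,q_{r+1})$. In the basis $(q_i)$, multiplication by the coordinate is tridiagonal with nonzero off-diagonal entries. Hence $q_2$ is a cyclic vector for $J_1$, and

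$$J_2-J_1^2=(q_1^\top Dq_2)^2\,q_2q_2^\top\neq0 .$$

A matrix commuting with $J_1$ and $J_2$ has $q_2$ as an eigenvector. By cyclicity it is scalar. ∎

For a symmetric $n\times n$ matrix $\Omega$ of rank at most $r$, let $\lambda_1,\dots,\lambda_r$ be the roots of $\chi_\Omega(\lambda):=\lambda^{-d-1}\det(\lambda I-\Omega)$. Let $\Omega'$ also be symmetric. Call $(\Omega,\Omega')$ *nonresonant* if:

- **(N1)** the $\lambda_a$ are nonzero with nonzero sum, and the $r(r-1)$ differences $\lambda_a-\lambda_b$, $a\ne b$, are pairwise distinct;
- **(N2)** the corresponding eigenvectors satisfy $x_a^\top\Omega'x_b\ne0$ for all $a\ne b$.

For $r\ge 2$, condition (N1) makes the $\lambda_a$ distinct. The matrix $Q_a:=\Omega\prod_{c\ne a}(\Omega-\lambda_cI)$ is then a nonzero multiple of $x_ax_a^\top$. So (N2) says that

$$\tau_{ab}:=\operatorname{tr}(Q_a\Omega'Q_b\Omega')\ne0\qquad(a\ne b).$$

Multiply all the $\tau_{ab}$ and all the quantities that (N1) requires to be nonzero. The product is symmetric in the roots. It is therefore a polynomial $\Theta(\Omega,\Omega')$ over $\mathbb Q$ in the matrix entries, and nonresonance means $\Theta\ne0$.

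**Proposition 2 (Nonresonant stresses).** *Under Assumption 1, $(L(\omega^1),L(\omega^2))$ is nonresonant for all $(\omega^1,\omega^2)$ outside a proper algebraic subset of $\mathcal S^2$.*

*Proof.* The idea is to deform a stress matrix into an arbitrary weighted Laplacian on $r+1$ of the vertices, where Lemma 1 applies.

For a subspace $\mathcal N\subseteq\mathbb C^n$ of dimension $d+1$, let $\operatorname{Str}(\mathcal N)$ be the space of complex symmetric matrices that annihilate $\mathcal N$ and vanish at pairs of distinct nonadjacent vertices. If $\mathbf 1\in\mathcal N$, these are the stress matrices of the corresponding complex configuration. For every invertible diagonal $H$,

$$\operatorname{Str}(H^{-1}\mathcal N)=H\operatorname{Str}(\mathcal N)H. \tag{3}$$

Also $\dim\operatorname{Str}(\mathcal N)\ge\binom{r+1}{2}-\binom n2+m=s$, so having dimension exactly $s$ is a Zariski-open condition.

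*Step 1 (a parameter space).* Let $\mathcal G_0$ be the subgraph induced by the first $r+1=n-d$ vertices. It is connected by (R2). For $r+1\le k\le n$, let $\mathcal Y_k$ be the set of complex symmetric $k\times k$ matrices of rank $r$ such that

- the entries at pairs of distinct nonadjacent vertices vanish;
- all $r\times r$ principal minors are nonzero; and
- the leading $(r+1)\times(r+1)$ block annihilates $\mathbf 1$.

The set $\mathcal Y_{r+1}$ is a nonempty open subset of the linear space of Laplacians $L_0(w)$ of $\mathcal G_0$.

Let $A\in\mathcal Y_k$. A symmetric extension of $A$ by one row and column has rank $r$ exactly when its new column is $(Av,\,v^\top Av)$, for a unique $v$ supported on the first $r$ coordinates. By (R2), vertex $k+1$ has at most $r-1$ non-neighbors. Any $r$ rows of $A$ are independent, and they remain so when restricted to the first $r$ columns. The required zeros therefore impose independent linear conditions on $v$. Hence $\mathcal Y_{k+1}$ is an open subset of a vector bundle over $\mathcal Y_k$.

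Let $\mathcal Y$ be the set of triples $(A,A',h)$ with

$$A\in\mathcal Y_n,\qquad \dim\operatorname{Str}(\ker A)=s,\qquad A'\in\operatorname{Str}(\ker A),\qquad h\in\ker A .$$

This adds two more vector bundles. On $\mathcal Y$, put $H=\operatorname{diag}(h)$ and define

$$\Omega:=HAH,\qquad \Omega':=HA'H.$$

*Step 2 (a base point).* By (R1) and $s\ge2$, the target has a stress matrix $\Omega_\circ$ of rank $r$ and another one $\Omega_\circ'\notin\mathbb R\Omega_\circ$. No nonzero vector of $\mathcal K$ has $d+1$ zero entries. Hence any $r$ columns of $\Omega_\circ$ are independent, and by symmetry all its $r\times r$ principal minors are nonzero.

Choose a nonzero $h^\circ\in\mathcal K$ vanishing on the last $d$ vertices. Its other entries are nonzero. Let

$$\Lambda:=\operatorname{diag}(h_1^\circ,\dots,h_{r+1}^\circ,1,\dots,1),$$

and let $\tilde h\in\mathcal K$ be given by Lemma 2. Using (3), the triple $(\Lambda\Omega_\circ\Lambda,\ \Lambda\Omega'_\circ\Lambda,\ \Lambda^{-1}\tilde h)$ lies in $\mathcal Y$. At this point $H$ is invertible and, with $\tilde H=\operatorname{diag}(\tilde h)$,

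$$[\Omega,\Omega']=\tilde H\big(\Omega_\circ\tilde H^2\Omega_\circ'-\Omega_\circ'\tilde H^2\Omega_\circ\big)\tilde H\ne0 . \tag{4}$$

All the open sets in Step 1 are thus nonempty. It follows that $\mathcal Y$ is irreducible, and that the function field $\Bbbk$ of the pairs $(A,A')$ is purely transcendental over $\mathbb C(w)$.

*Step 3 (the Galois group).* Let $h^{(0)}$ be the indicator vector of the first $r+1$ vertices. The first $r+1$ rows of $A$ annihilate $h^{(0)}$ and span the row space, so $h^{(0)}\in\ker A$. Complete it to a basis $h^{(0)},\dots,h^{(d)}$ of $\ker A$ over $\Bbbk$, and write $h=\sum_i\theta_ih^{(i)}$. The function field of $\mathcal Y$ is $\Bbbk(\theta)$, and $\chi_\Omega\in\Bbbk[\theta][\lambda]$.

At $\theta=(1,0,\dots,0)$ we get $\Omega=L_0(w)\oplus0$, so $\chi_\Omega$ specializes to $\chi_0$. A purely transcendental extension does not change the Galois group of $\chi_0$. By Lemma 1 and (A2), $\chi_\Omega$ has Galois group $S_r$ over $\Bbbk(\theta)$. Its roots are distinct and nonzero, with nonzero sum.

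*Step 4 (nonresonance over $\Bbbk(\theta)$).* An equality between two of the differences in (N1) gives a relation $\sum_a n_a\lambda_a=0$ with integers $n_a$ that sum to zero and are not all zero. Choose $a,b$ with $n_a\ne n_b$. Applying the transposition $(a\,b)$ and subtracting gives $\lambda_a=\lambda_b$, a contradiction. So (N1) holds.

The Galois group permutes the $\tau_{ab}$, $a\ne b$, transitively. Hence either all of them vanish or none does. Suppose all vanish. Since $\ker\Omega\subseteq\ker\Omega'$, the vector $\Omega'x_b$ is orthogonal to $\ker\Omega$ and to every $x_a$ with $a\neq b$. It is therefore a multiple of $x_b$. Then $[\Omega,\Omega']=0$ identically on $\mathcal Y$, contrary to (4). So (N2) holds.

*Step 5 (return to the target).* Choose a complex point of $\mathcal Y$ at which $\Theta(\Omega,\Omega')\ne0$ and $H$ is invertible. The space $\ker\Omega=H^{-1}\ker A$ contains $\mathbf 1$, so it equals $\operatorname{range}[\mathbf 1\ \ \hat P]$ for some $\hat P\in\mathbb C^{n\times d}$. By (3), $\Omega$ and $\Omega'$ are stress matrices of $\hat P$, and its stress space has the minimal dimension $s$.

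Cramer's rule gives a basis of the stress space that is a rational function of the configuration over $\mathbb Q$, valid wherever a certain minor is nonzero. Choose the minor to be nonzero at $\hat P$. In this basis, $\Theta$ is a nonzero polynomial in the coordinates of the two stresses, with coefficients in $\mathbb Q(P)$. By genericity, the minor and this polynomial remain nonzero at $P=P^\star$. ∎

**Theorem 1 (The stress algebra).** *Let $P^\star$ be generic and $n\ge d+3$. The stress matrices generate the Lie algebra $\mathfrak{gl}(\mathcal W)$ if and only if Assumption 1 holds. In that case, almost every pair of them already generates it.*

*Proof.* If they generate $\mathfrak{gl}(\mathcal W)$, they have no common kernel vector in $\mathcal W$ and do not all commute. So $\mathcal G$ is globally rigid by (R1), and $s\ge2$.

Conversely, take a nonresonant pair $(\Omega_1,\Omega_2)$ from Proposition 2 and an orthonormal eigenbasis $(x_a)$ of $\Omega_1$ on $\mathcal W$. We separate the matrix units as in [9]. The operator $[\Omega_1,\cdot\,]$ multiplies $x_ax_b^\top$ by $\lambda_a-\lambda_b$. For $a\ne b$ these numbers are distinct and nonzero. A suitable polynomial in this operator therefore sends $\Omega_2$ to $(x_a^\top\Omega_2x_b)\,x_ax_b^\top\ne0$. These matrices generate $\mathfrak{sl}(\mathcal W)$, and $\operatorname{tr}\Omega_1\ne0$. ∎

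### C. Stabilizability and the Achievable Rate

We now answer the first two parts of Problem 1.

**Theorem 2 (Stabilizability by equilibrium forces).** *Let $P^\star$ be generic and $n\ge d+2$. The following are equivalent:*

1. *a stabilizing self-stress exists;*
2. *a smooth periodic self-stress makes every solution of (1) converge exponentially to $\mathcal M_{\rm aff}$;*
3. *$(\mathcal G,P^\star)$ is universally rigid, or $\mathcal G$ is globally rigid and $m\ge dn-\binom{d+1}{2}+2$.*

*Proof.* Proposition 1 shows that 1) and 2) are equivalent.

Assume 1). A common kernel vector in $\mathcal W$ would span an invariant line with zero trace. So $\mathcal G$ is globally rigid by (R1), and $s\ge1$. If $s\ge2$, the edge count holds by (R2). If $s=1$, every eigenvector of $L(\hat\omega)$ in $\mathcal W$ spans an invariant line. Then $L(\hat\omega)$ is positive definite on $\mathcal W$, and (R3) gives universal rigidity.

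Assume 3). In the universally rigid case, use the constant stress from (R3). Otherwise Theorem 1 shows that $\mathcal W$ is the only nonzero invariant subspace and that some stress matrix has positive trace. Proposition 1 applies. ∎

**Corollary 1.** *Every generic target admits a smooth periodic stabilizing self-stress in each of these cases:*

1. *$d=2$, and $\mathcal G$ is 3-connected and redundantly rigid with $m\ge2n-1$;*
2. *$d\ge2$, and $\mathcal G$ is $d(d+1)$-connected.*

*Proof.* Such graphs are globally rigid by [20] and [21], respectively. In the second case, $m\ge d(d+1)n/2>dn$. ∎

**Theorem 3 (Assignment of the mean stress and period map).** *Suppose Assumption 1 holds. Let $T>0$, $\bar\omega\in\mathcal S$ and $M\in GL(\mathcal W)$. A smooth $T$-periodic self-stress with mean $\bar\omega$ and $\Phi(T)=M$ exists if and only if*

$$\det M=\exp\Big(-2T\sum_k\bar\omega_k\Big).$$

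*In particular, $\bar\omega$ is the mean of a periodic stabilizing stress if and only if $\sum_k\bar\omega_k>0$. The best exponential decay rate with this mean is attained and equals*

$$\alpha^\star=\frac{2}{n-d-1}\sum_k\bar\omega_k .$$

*Proof.* Necessity is Liouville's formula. For sufficiency, the matrix $Me^{TL(\bar\omega)}$ lies in $SL(\mathcal W)$, so it is a product of commutators of elements of $SL(\mathcal W)$. By Theorem 1 and (A1), each of these elements is a product as in (2). Write its inverse as the reversed product with negated stresses.

This expresses $Me^{TL(\bar\omega)}$ as a product whose stresses sum to zero. Append the factor $e^{-TL(\bar\omega)}$ and apply (2). Finally, the determinant condition forces $M$ to have spectral radius at least $e^{-\alpha^\star T}$, and $M=e^{-\alpha^\star T}I$ attains this value. ∎

A nearly optimal stress can be constructed by linear algebra.

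**Proposition 3 (Explicit waveform).** *Suppose Assumption 1 holds. Let $\bar\omega\in\mathcal S$ have positive sum, and let $\omega^1,\omega^2\in\mathcal S$ give a nonresonant pair. There is an analytic $2\pi$-periodic function $\beta$ with zero mean such that, for each $\alpha<\alpha^\star$ and all sufficiently large $\nu$, the stress*

$$\omega(t)=\bar\omega+\nu\cos(\nu t)\,\omega^1+\beta(\nu t)\,\omega^2$$

*gives decay at rate at least $\alpha$.*

*Proof.* Write $\bar\Omega,\Omega_1,\Omega_2$ for the three stress matrices, expressed in an orthonormal eigenbasis of $\Omega_1$ on $\mathcal W$. The substitution $x=e^{-\sin(\nu t)\Omega_1}v$ turns $\dot x=-L(\omega(t))x$ into $\dot v=-\Gamma(\nu t)v$, where

$$\Gamma_{ab}(\psi)=e^{(\lambda_a-\lambda_b)\sin\psi}\big(\bar\Omega_{ab}+\beta(\psi)(\Omega_2)_{ab}\big).$$

By (N1), the functions $1$ and $e^{(\lambda_a-\lambda_b)\sin\psi}$, $a\ne b$, are linearly independent. Choose $\beta$ in their span. Solving a Gram system prescribes its inner products with all of them. By (N2), we can thus give $\beta$ zero mean and assign all off-diagonal entries of the mean $\bar\Gamma$ of $\Gamma$. The diagonal entries are $c_a=\bar\Omega_{aa}$, with sum $r\alpha^\star$.

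Following Mirsky [22], put ones on the superdiagonal, $\gamma_a$ at position $(r,a)$ for $a<r$, and zeros at the other off-diagonal positions. Then

$$\det(\lambda I-\bar\Gamma)=\prod_a(\lambda-c_a)-\sum_{a<r}\gamma_a\prod_{b<a}(\lambda-c_b).$$

The last sum can be any polynomial of degree at most $r-2$. So we can make the determinant equal to $(\lambda-\alpha^\star)^r$. The period map is $I-\frac{2\pi}{\nu}\bar\Gamma+O(\nu^{-2})$. Hence all Floquet exponents tend to $-\alpha^\star$ as $\nu\to\infty$. ∎

**Remark 1 (The cost of monotone dissipation).** Suppose a stabilizing stress never increases the storage $\frac12\operatorname{dist}(P,\mathcal M_{\rm aff})^2$, whatever the initial condition. Then $L(\omega(t))\succeq0$ almost everywhere. If $\|\Phi(T)\|<1$, the matrix $\int_0^TL(\omega)\,dt$ is positive definite on $\mathcal W$, because $\Phi(T)$ would fix any vector in its kernel. By (R3), a generic framework is then universally rigid. In all other cases of Theorem 2, the storage must be allowed to rise during each period.

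### D. Convergence to the Euclidean Shape

Let $l_k$ be the target edge lengths and $\sigma(x):=x/\sqrt{1+x^2}$. Consider the decoupled edge controllers

$$y_k=\Big(\omega_k(t)+g\,\sigma\big(\|z_k\|^2-l_k^2\big)\Big)z_k,\qquad g>0. \tag{5}$$

The closed loop is

$$\dot P=-\big(L(\omega(t))+gN(P)\big)P, \tag{6}$$

where $N(P)$ is the Laplacian with weights $\sigma(\|z_k\|^2-l_k^2)$. The map $N$ is bounded. Both $N$ and $P\mapsto N(P)P$ are globally Lipschitz, so solutions exist for all time.

The centroid is conserved and does not affect (6), so we take $P$ centered. Let the columns of $U$ be an orthonormal basis of $\mathcal K\cap\mathbf 1^\perp$. Write

$$P=UF+B,\qquad B=\mathrm P_{\mathcal W}P,\qquad X=FF^\top,\qquad \zeta_k=U^\top E_k .$$

Let $X^\star\succ0$ be the value of $X$ at the centered target. Then

$$S(X):=U^\top N(UF)U=\sum_k\sigma\big(\zeta_k^\top(X-X^\star)\zeta_k\big)\,\zeta_k\zeta_k^\top$$

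is the gradient of

$$f(X):=\sum_k\Big(\sqrt{1+\big(\zeta_k^\top(X-X^\star)\zeta_k\big)^2}-1\Big).$$

**Lemma 3 (Critical shapes).** *Let $\mathcal G$ be globally rigid and $P^\star$ generic. The Hessian of $f$ is positive definite everywhere. The set $\mathcal X_0:=\{X\succeq0:S(X)X=0\}$ is finite, and $S(X)$ has a negative eigenvalue at each $X\in\mathcal X_0\setminus\{X^\star\}$.*

*Proof.* A nonzero symmetric $Q$ with $\zeta_k^\top Q\zeta_k=0$ for all $k$ would give a nontrivial affine infinitesimal flex, contrary to (R2). Since $\sigma'>0$, the Hessian is positive definite. For $X\in\mathcal X_0\setminus\{X^\star\}$, strict convexity gives

$$0<\langle S(X),X-X^\star\rangle=-\langle S(X),X^\star\rangle .$$

So $S(X)$ has a negative eigenvalue.

For finiteness, fix $U$ and let $X^\star$ vary. The matrix $S$ is an injective function of $X-X^\star$. Hence the semialgebraic map $(X,X^\star)\mapsto(X,S)$ is injective. It sends the pairs with $X\in\mathcal X_0$ into the set of symmetric pairs with $SX=0$.

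That set has dimension $\binom{d+1}{2}$. Indeed, matrices $X$ of corank $j$ have codimension $\binom{j+1}{2}$, and $S$ then ranges over a space of that dimension. Thus $\mathcal X_0$ is finite for almost every $X^\star$.

This argument applies to almost every $\mathcal K$, so the targets with infinite $\mathcal X_0$ form a null set. That set is semialgebraic over $\mathbb Q$ by quantifier elimination. It therefore contains no generic target. ∎

**Theorem 4 (Almost-global shape convergence).** *Let $P^\star$ be generic and let $\omega(t)$ be a continuous periodic stabilizing self-stress. There is $g_0>0$ with the following property. For each $g\in(0,g_0)$ and almost every $P(0)$, the solution of (6) converges exponentially to a configuration congruent to $P^\star$, possibly by a reflection. The edge forces approach the balanced periodic forces $\omega_k(t)z_k(\infty)$.*

*Proof.* By Theorem 2, $\mathcal G$ is globally rigid, so Lemma 3 applies. Below, $C$ and $c$ denote positive constants independent of $g$ and $P(0)$. We decrease $g_0$ finitely many times.

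Floquet theory gives $\alpha>0$ and a periodic $C^1$ family of Euclidean norms $|\cdot|_t$ on $\mathcal W$ in which solutions of (1) contract at rate $\alpha$. For matrices, $|B|_t^2$ denotes the sum over the columns.

*Step 1 (an invariant cone).* For $v\in\mathbb R^d$, the vector $P(t)v=Ua+b$, with $a=Fv$ and $b=Bv$, solves the linear equation with the coefficient matrix in (6). Hence, using upper right derivatives,

$$\|\dot a\|\le Cg(\|a\|+|b|_t),\qquad D^+|b|_t\le-\alpha|b|_t+Cg(\|a\|+|b|_t).$$

The ratio $\eta=|b|_t/\|a\|$ satisfies $D^+\eta\le-\alpha\eta+Cg(1+\eta)^2$. For small $g$, the cone $|b|_t<\|a\|$ is therefore forward invariant, and inside it $D^+\eta\le-\alpha\eta+Cg$. If $P(t)v$ never enters the cone, then

$$\|P(t)v\|\le C\|P(0)v\|\,e^{-\alpha t/2}. \tag{7}$$

Call $P(0)$ *exceptional* if some unit vector $v$ has this behavior.

The sets of unit vectors $v$ with $P(t)v$ outside the cone are compact and decrease with $t$. If $P(0)$ is not exceptional, they are eventually empty. For all large $t$, it follows that

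$$F\text{ is invertible},\qquad \|BF^{-1}\|\le Cg. \tag{8}$$

*Step 2 (exceptional initial conditions form a null set).* Let $\mathcal R$ be the set of centered $P(0)$ such that $\|P(0)e_1\|\le1$ and $P(t)e_1$ never enters the cone. Take two solutions $P,\tilde P$ starting in $\mathcal R$ at distance $\delta$. Grönwall's inequality gives $\|P-\tilde P\|\le C\delta e^{Cgt}$.

By (7), the difference $\xi=(P-\tilde P)e_1=Ua+b$ satisfies

$$\dot\xi=-L(\omega(t))\xi+\rho,\qquad \|\rho\|\le Cg\big(\|\xi\|+\delta e^{-\alpha t/4}\big),$$

and $\mu:=\sup_t e^{\alpha t/4}\|\xi(t)\|$ is finite. Integrating $a$ backward from infinity and $b$ forward from zero gives

$$e^{\alpha t/4}\|a(t)\|\le Cg(\mu+\delta),\qquad e^{\alpha t/4}\|b(t)\|\le C\delta+Cg(\mu+\delta).$$

For small $g$, this yields $\mu\le C\delta$ and then $\|a(0)\|\le\delta/2$.

On $\mathcal R$, the $d$ coordinates $Fe_1$ are thus a Lipschitz function of the remaining ones. So $\mathcal R$ is a Lipschitz graph of codimension $d$.

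System (6) is equivariant under $P\mapsto PQ$ for orthogonal $Q$. For a unit vector $v\neq e_1$, let $Q_v$ be the reflection exchanging $e_1$ and $v$, and set $Q_{e_1}=I$. The union of the sets $\mathcal RQ_v$ adds only $d-1$ parameters, so it is null. By (7), every exceptional initial condition is mapped into this union by some iterate of the period map. The period map is a diffeomorphism, so the exceptional set is null.

*Step 3 (the slow dynamics).* Now let $P(0)$ be non-exceptional. Use the slow time $\tau=gt$, with primes for derivatives. By (8) and the Lipschitz bound,

$$F'=-S(X)F+O(g\|F\|).$$

Since $\mathcal G$ is connected and $\sigma(x)\to1$ as $x\to\infty$, we have $\langle F,S(X)F\rangle\ge c\|F\|^2-C$. Hence eventually $\|F\|\le C$. From then on, (8) gives

$$F'=-(S(X)+\Delta)F,\qquad \|\Delta\|\le Cg,\qquad f'=-2\|S(X)F\|^2+O(g). \tag{9}$$

The quantity $\|SF\|^2=\operatorname{tr}(SXS)$ vanishes exactly on $\mathcal X_0$.

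*Step 4 (trapping near one critical shape).* Fix $\epsilon>0$ such that the closed $\epsilon$-balls around the points of $\mathcal X_0$ are disjoint. By (9) and compactness, there is $\gamma>0$, independent of small $g$, such that each passage from radius $\epsilon/2$ to radius $\epsilon$ lowers $f$ by at least $\gamma$.

Choose $\epsilon'<\epsilon/2$ so that on each $\epsilon'$-ball, $f$ differs from its central value by less than $\gamma/2$. For small $g$, $f'$ is negative and bounded away from zero outside the $\epsilon'$-balls. So $X$ visits these balls at arbitrarily late times.

If $X$ leaves an $\epsilon$-ball between two consecutive visits, the new center has a strictly smaller value of $f$ than the old one. This can happen only finitely often. Thus $X$ eventually stays in the $\epsilon$-ball around a single $X_0\in\mathcal X_0$.

*Step 5 (excluding the wrong shapes).* Suppose $X_0\ne X^\star$. By Lemma 3, there is $\kappa>0$ such that $G:=S(X_0)+\kappa I$ is invertible and has a negative eigenvalue. There are finitely many $X_0$, so $\epsilon$ and $g_0$ can be chosen in advance to ensure that $\tilde\Delta:=S(X)-S(X_0)+\Delta$ has operator norm at most $1/\|G^{-1}\|$.

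For $u=e^{-\kappa\tau}F(\tau)v$, equation (9) gives

$$(u^\top Gu)'=-2\|Gu\|^2-2(Gu)^\top\tilde\Delta u\le0 .$$

Since $F$ is invertible, we can choose $v$ so that $u^\top Gu<0$ at some time after trapping. Then $\|u\|$ stays bounded away from zero, and $F(\tau)v$ is unbounded. This contradicts Step 3. Hence $X_0=X^\star$.

*Step 6 (exponential convergence).* Let $\varrho=\|X-X^\star\|$. For small $\epsilon$, both $f$ and $\|SF\|^2$ are comparable to $\varrho^2$ on the ball around $X^\star$. Moreover, $\|N(P)\|\le C(\varrho+\|B\|)$ and $\dot F=-gSF+O(g\|B\|)$. Therefore $V:=f(X)+|B|_t^2$ satisfies, for small $g$,

$$\dot V\le-cg\varrho^2+Cg\,\varrho\,|B|_t-\alpha|B|_t^2\le-c'gV$$

for some $c'>0$. So $\varrho$ and $B$ decay exponentially, and so does $\dot P=-L(\omega)B-gN(P)P$.

Thus $P$ converges exponentially to $UF_\infty$ with $F_\infty F_\infty^\top=X^\star$. This configuration is congruent to $P^\star$. The spring terms in (5) tend to zero, which gives the statement about the forces. ∎

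Under Assumption 1, Theorems 3 and 4 show that (5) can sustain any mean self-stress with positive sum. The reflection cannot be excluded, because (6) is equivariant under reflections.

## V. Example

Consider two groups of planar agents in generic position, strictly separated by a line. Join every agent to all members of the other group, giving the graph $K_{a,b}$ with $a,b\ge3$.

No constant self-stress is stabilizing here, however large the groups are (compare [23]). To see this, let $h\in\mathcal K$ be positive on one group and negative on the other, and put $J=\operatorname{diag}(\operatorname{sign}h)$. For every stress matrix $\Omega$, the matrix $J\Omega+\Omega J$ is diagonal. Hence

$$0=\mathbf 1^\top(J\Omega+\Omega J)h=2\sum_i\Omega_{ii}|h_i| .$$

A semidefinite $\Omega$ must therefore be zero. Under any nonzero constant self-stress, almost every solution of (1) diverges.

The graph is globally rigid when $a+b\ge7$, and Theorem 2 gives a sharp transition.

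| Graph | Edges | Constant stabilizing stress | Time-varying stabilizing stress |
|---|---|---|---|
| $K_{3,4}$ | $2n-2$ | none | none |
| $K_{3,5}$ | $2n-1$ | none | exists, smooth and periodic |
| $K_{a,b}$, $a+b\ge8$ | at least $2n-1$ | none | exists, smooth and periodic |

In the last two rows, every nonzero stress that the edges apply is unstable if held constant. Yet the periodic stress of Proposition 3 is stabilizing for large $\nu$, and the controllers (5) with small $g$ recover the shape from almost every initial condition.

## VI. Concluding Remarks

For generic formations of single integrators, universal rigidity is needed only when the equilibrium forces are constant, dissipate monotonically, or span a single direction. Once they may move, global rigidity and two independent self-stresses suffice, and the semidefinite constraint on the stress reduces to one linear inequality on its mean.

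The controllers are active, so they do not solve the passive synthesis problem of [5]. Their waveforms are computed offline from the whole target and require a common clock. We have not bounded the force amplitudes or the overshoot within a period. Natural next questions are to find such bounds and to decide what remains possible when some edges are cables that cannot push.

## References

[1] B. Nabet and N. E. Leonard, "Tensegrity models and shape control of vehicle formations," arXiv:0902.3710, 2009.

[2] Z. Lin, L. Wang, Z. Chen, M. Fu, and Z. Han, "Necessary and sufficient graphical conditions for affine formation control," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] S. Zhao, "Affine formation maneuver control of multiagent systems," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[4] Z. Li, G. Leus, and R. T. Rajan, "Multicluster design and control of large-scale affine formations," arXiv:2603.27020, 2026.

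[5] F.-Y. Yue and D. Zelazo, "Transversal passivity and equilibrium forces in formation control," arXiv:2611.15690, 2026.

[6] S. M. Meerkov, "Principle of vibrational control: Theory and applications," *IEEE Trans. Autom. Control*, vol. 25, 1980.

[7] H. Crauel, T. Damm, and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, 2007.

[8] V. Jurdjevic and H. J. Sussmann, "Control systems on Lie groups," *J. Differential Equations*, vol. 12, 1972.

[9] V. Jurdjevic and I. Kupka, "Control systems subordinated to a group action: Accessibility," *J. Differential Equations*, vol. 39, 1981.

[10] X. Chen, M.-A. Belabbas, and T. Başar, "Controllability of formations over directed time-varying graphs," *IEEE Trans. Control Netw. Syst.*, vol. 4, 2017.

[11] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, 1989.

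[12] R. Connelly, S. J. Gortler, and L. Theran, "General position stresses," arXiv:2305.12515, 2023.

[13] X. Chen, M.-A. Belabbas, and T. Başar, "Global stabilization of triangulated formations," *SIAM J. Control Optim.*, vol. 55, 2017.

[14] J. Zhao, Y. Wu, and H. García de Marina, "Almost-global planar formation control on any connected graph without a common orientation," arXiv:2611.27595, 2026.

[15] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[16] S. J. Gortler, A. D. Healy, and D. P. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, vol. 132, 2010.

[17] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, 1992.

[18] S. J. Gortler and D. P. Thurston, "Characterizing the universal rigidity of generic frameworks," *Discrete Comput. Geom.*, vol. 51, 2014.

[19] B. L. van der Waerden, *Algebra*, vol. I. Springer, 1991.

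[20] B. Jackson and T. Jordán, "Connected rigidity matroids and unique realizations of graphs," *J. Combin. Theory Ser. B*, vol. 94, 2005.

[21] S. Villányi, "Every $d(d+1)$-connected graph is globally rigid in $\mathbb R^d$," *J. Combin. Theory Ser. B*, 2025.

[22] L. Mirsky, "Matrices with prescribed characteristic roots and diagonal elements," *J. London Math. Soc.*, vol. 33, 1958.

[23] R. Connelly and S. J. Gortler, "Universal rigidity of complete bipartite graphs," *Discrete Comput. Geom.*, vol. 57, 2017.
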